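\documentclass[english,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{note}{Note}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Locally Decodable Source Coding Near Zero Bias: A Converse for Every Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a locally decodable source code, each source bit is recovered from $t$ bits of the compressed string. Makhdoumi, Huang, M\'edard and Polyanskiy showed that two non-adaptive queries permit no compression of a Bernoulli$(p)$ source, and asked for converse bounds with more queries. We give a converse for every $t\ge2$, for arbitrary encoders and adaptive decoders. In terms of the bias $\theta=|1-2p|$, the rate is at least $1-2^{-\log^2(1/\theta)/(32t)}$, although the entropy is $1-\Theta(\theta^2)$. Thus, for fixed $t$ and $\theta\to0$, the saving vanishes faster than every power of the bias. Together with an achievability bound, this gives two results that are tight in the order of the number of queries: $1)$ as $\theta\to0$, obtaining a fixed fraction in $(0,1)$ of the possible saving takes $\Theta(\log(1/\theta))$ queries; $2)$ for block length $n$, bias $n^{-a}$ with $0<a<1/2$, and a fixed block error probability in $(0,1/4]$, saving even one bit takes $\Omega(\log n)$ queries, while $O(\log n)$ queries give almost the whole saving. For bias below an explicit threshold, we also show that the rate is exactly one for decoders whose query sets have bounded overlap, and for non-adaptive one-to-one decoders. Exact equality for unrestricted decoders remains open.
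\end{abstract}

\section{Introduction}

\subsection{Motivation}
A compressed file is often read one symbol at a time, and the cost of a read is the number of stored bits it touches. The first question about such a system is whether a given number of queries allows any compression at all.

Makhdoumi, Huang, M\'edard and Polyanskiy \cite{MHMP} posed this question for a Bern$(p)$ source. They proved that the best rate is one in three cases: the decoder is linear, the encoder is linear and the number of queries is bounded, or the decoder makes two non-adaptive queries. They left open the converse for general codes with more queries. Mazumdar, Chandar and Wornell \cite{MCW} then showed that, for a fixed source, the rate approaches the entropy as the number of queries grows. The two-query theorem therefore does not extend to all $t$ and all $p$.

Their result does not decide what happens when the number of queries is fixed and the source varies. There could be a universal constant $t$ that recovers, say, one percent of the possible saving $1-h(p)$ for every $p$. Alternatively, the two-query phenomenon could persist for every $t$, on a range of sources that shrinks as $t$ grows. We show that the second alternative holds, up to an error smaller than every power of $|1-2p|$.

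The difficulty is one of precision. Near $p=1/2$ the possible saving is already small, and we must show that nearly all of it is lost. An information inequality that gives away a constant factor cannot do this. The inequality has to be essentially tight for every bijective local decoder, including those in which some stored bits are read by arbitrarily many symbols.

\subsection{Contributions}
Let $\theta=|1-2p|$, let $n$ and $k$ be the source and codeword lengths, and let $\epsilon$ be the block error probability. Our main result, Theorem~\ref{Th:main}, applies to every encoder and every decoder making $t\ge2$ adaptive queries. For each integer $m\ge1$ with $\theta\le2^{-16tm}$, it gives
$$k\ge n\bigl(1-\theta^{1+m/2}\bigr)-2\log\frac1{1-\epsilon}.$$

\emph{Constant number of queries:} The optimal rate satisfies $R^*(t)\ge1-2^{-\log^2(1/\theta)/(32t)}$. As a function of $p$, it is flat to infinite order at $1/2$, whereas the entropy has nonzero curvature there. Even a saving of $\theta^{100}$ bits per symbol needs $\Omega(\log(1/\theta))$ queries. In the other direction, $O(\log(1/\theta))$ non-adaptive queries recover a fraction $1-o(1)$ of the possible saving as $\theta\to0$.

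\emph{Scaling number of queries:} Let $\theta=n^{-a}$ with $0<a<1/2$, so that an unconstrained code saves $\Theta(n^{1-2a})$ bits. For $\epsilon\le1/4$ and large $n$, a code with at most $(a^2/40)\log n$ queries saves no bit at all. For fixed $\epsilon>0$, a code with $O(\log n)$ queries saves almost all of them.

\emph{Rate exactly one:} We remove the error term for two classes of decoders. If each query set meets at most $d$ others and $\theta\le4^{-t}/(100d)$, then $\epsilon\le1/4$ forces $k\ge n$ (Theorem~\ref{Th:overlap}). The same holds for non-adaptive one-to-one decoders, with any overlap, when $\theta\le12^{-t-1}$ (Theorem~\ref{Th:injective}). We do not prove that $R^*(t)$ equals one for unrestricted decoders.

To prove the main result, we view the source as a string of fair bits in which a sparse random set of positions has been set to zero. We then associate with the decoder a graph of bounded degree, however heavily its stored bits are shared. Outside a small exceptional set, symbols that form only small components in this graph are \emph{exactly} uniform when the stored string is uniform. Apart from the exceptional set, a code can therefore gain only from the rare large components of the random set.

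\subsection{Related Work}
Reference \cite{MCW} achieves rate $h(p)+\gamma$ with $O(\gamma^{-1}\log\gamma^{-1})$ queries, and proves an $\Omega(\log\gamma^{-1})$ lower bound for a fixed non-dyadic source. Universal and locally updatable schemes appear in \cite{TBW,VT}. Sparse sequences are studied in \cite{BMRV,AF,PC}.

The closest converse technique is due to Viola \cite{Viola}, who showed that storing a subset of $\{1,\dots,n\}$ of size $n/3$ with $t$ probes requires redundancy $n/2^{O(t)}-\log n$. We use two ideas from that work: probabilities computed with few queries are dyadic, and a small set of stored bits reveals little about most symbols. Related lower bounds for local and low-degree samplers are given in \cite{ViolaDist,KOW,Zhong}. For a biased source, converses of this kind show that some of the possible saving is lost. To our knowledge, none shows for general $t$ that nearly all of it is lost.

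Our conditioning step is a Shannon-entropy form of the density-restoring argument of \cite{GLMWZ}. The achievability bound uses standard tools: random nonlinear gates \cite{CMZ}, a second moment calculation of the kind used for sparse-graph codes \cite{MW}, and a retrieval table \cite{DP} to correct failed blocks. Handling the failed blocks separately is also the approach of \cite{MCW}.

Section~\ref{sec:converse} contains the definitions and the three converse bounds. Section~\ref{sec:queries} gives the achievability bounds and determines the order of the number of queries. Section~\ref{sec:conclusion} concludes.

\section{Converse Bounds for Locally Decodable Source Coding}\label{sec:converse}
Logarithms are to base two, and $[n]=\{1,\dots,n\}$. By symmetry we take $p=(1-\theta)/2$ with $0<\theta<1$. We write $P$ for the law of $n$ independent Bern$(p)$ bits.

\begin{definition}
A map $g:\{0,1\}^k\to\{0,1\}^n$ is \emph{$t$-local} if each coordinate $g_i$ is computed by a decision tree of depth at most $t$. Let $\N_i$ be the set of positions appearing in that tree, so that $|\N_i|\le2^t$. The map is \emph{non-adaptive} if $|\N_i|\le t$ for all $i$.

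An $(n,k,t,\epsilon)$-LDSC consists of a $t$-local decoder $g$ and an arbitrary encoder $f:\{0,1\}^n\to\{0,1\}^k$ with
$$P\{x:g(f(x))\ne x\}\le\epsilon<1.$$
Let $k^*(n,\epsilon,t)$ be the least $k$ for which such a code exists, and
$$R^*(t)=\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac{k^*(n,\epsilon,t)}n.$$
\end{definition}

\begin{note}
The decoders in \cite{MHMP} are non-adaptive. Theorem~\ref{Th:main} allows adaptivity and our constructions do not use it, so our bounds on $k^*$ and $R^*$ hold in both models.
\end{note}

Let $U$ be uniform on $\{0,1\}^k$, and let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. For $S\subseteq[n]$ and $B\subseteq[k]$, put
$$c(S,B)=\E[\chi_S(g(U))\chi_B(U)],\qquad \N_S=\bigcup_{i\in S}\N_i.$$
We use three standard facts.
\begin{itemize}
\item[(F1)] The number $c(S,B)$ is an integer multiple of $2^{-t|S|}$, and is zero unless $B\subseteq\N_S$. Indeed, $\chi_S\circ g$ has a decision tree of depth at most $t|S|$, and a leaf at depth $j$ contributes $0$ or $\pm2^{-j}$.
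\item[(F2)] Divergence is at least twice the squared total variation distance (Pinsker's inequality). In particular, the divergence $D(a\|b)$ between $\pm1$-valued variables with means $a$ and $b$ is at least $(a-b)^2/2$.
\item[(F3)] In a graph of maximum degree at most $d$, with $d\ge1$, a vertex lies in at most $(ed)^{\ell-1}$ connected sets of $\ell$ vertices.
\end{itemize}

For any random string $Y\in\{0,1\}^k$, let $X=g(Y)$ and define
\begin{align*}
\Delta&=k-H(Y),\qquad J=D(P_X\|P),\\
F&=\E\log\bigl(2^nP(X)\bigr)-\Delta .
\end{align*}
Given a code, draw $X$ from $P$ conditioned on correct decoding, and set $Y=f(X)$. Then $X=g(Y)$ and $H(X)=H(Y)$. Since $\E\log P(X)=-H(X)-J$, we get
\begin{equation}\label{Eq:code}
n-k=F+J,\qquad J\le\log\frac1{1-\epsilon}.
\end{equation}
It therefore suffices to bound $F$ in terms of $J$.

To do so, mark each $i$ with $X_i=0$ independently with probability $2\theta/(1+\theta)$, and let $T$ be the set of marked positions. Whatever the law of $Y$, every $S\subseteq[n]$ satisfies
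\begin{equation}\label{Eq:sparse}
\Prb[S\subseteq T]\le(2\theta)^{|S|}.
\end{equation}
For $\tau\subseteq[n]$, let
\begin{equation}\label{Eq:L}
L_\tau=2^{|\tau|}\Prb[g_\tau(U)=0]=\sum_{S\subseteq\tau}c(S,\emptyset).
\end{equation}
When $L_\tau>0$, let $G_\tau$ be the law of $U$ given $g_\tau(U)=0$. Note that $L_T>0$ always, because $g_T(Y)=0$.

\begin{lemma}\label{Lem:mark}
For every $Y$,
$$F\le\E\log L_T-D(P_{Y|T}\|G_T|P_T).$$
\end{lemma}
\emph{Proof:}
Let $W(\tau|x)$ be the marking channel, and let $\pi(\tau)=\theta^{|\tau|}(1-\theta)^{n-|\tau|}$. Checking one coordinate at a time gives
\begin{equation}\label{Eq:mixture}
P(x)W(\tau|x)=\pi(\tau)\,2^{|\tau|-n}\,\mathbf 1\{x_\tau=0\}.
\end{equation}
Also $G_T(Y)=2^{|T|-k}/L_T$. Hence
\begin{align*}
F&=\E\log\frac{2^{n-k}P(X)}{P_Y(Y)}
=\E\log\frac{L_T\,\pi(T)G_T(Y)}{P_Y(Y)W(T|X)}\\
&=\E\log L_T-D(P_T\|\pi)-D(P_{Y|T}\|G_T|P_T).
\end{align*}
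Dropping the middle term proves the lemma. \hfill$\square$

\subsection{General Encoder-Decoder}
In this subsection, fix integers $t\ge2$ and $m\ge1$ with $\theta\le2^{-16tm}$. Set
$$\sigma=2^{-tm},\quad K=\frac{8m}{\sigma^2},\quad d=2\cdot4^tK,\quad\eta=4\theta K.$$
These parameters satisfy
\begin{equation}\label{Eq:params}
\theta\le\frac\sigma4,\qquad \eta m2^t\le\frac{\sigma^2}{32},\qquad 4ed\theta\le\sqrt\theta .
\end{equation}
To check the last two inequalities, write $u=tm\ge2$ and use $m\le2^{u/2-1}$ and $t\le u$. This gives $32\eta m2^t/\sigma^2\le2^{8+6u}\theta\le1$ and $4ed\le2^{6.5+4.5u}\le2^{8u}$.

Call $Y$ \emph{flat} if, for every set $B$ of at most $m2^t$ positions, $Y_B$ is within total variation distance $\sigma/8$ of uniform. We first treat flat strings and then remove this assumption.

For $V\subseteq[k]$, let $\mathcal E(V)$ be the union of all sets $S\subseteq[n]$ such that $|S|\le m$ and $c(S,B)\ne0$ for some $B\subseteq V$. We say that these symbols are \emph{exposed} by $V$. Every symbol is exposed by $[k]$. If $|S|\le m$ and $S\not\subseteq\mathcal E(V)$, then
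\begin{equation}\label{Eq:balanced}
\E[\chi_S(g(U))\mid U_V]=\sum_{B\subseteq V}c(S,B)\chi_B(U)=0 .
\end{equation}
The next lemma says that few positions expose few symbols, no matter how many symbols read them.

\begin{lemma}\label{Lem:exposed}
If $Y$ is flat, then $|\mathcal E(V)|\le K(|V|+J)$ for every $V\subseteq[k]$.
\end{lemma}
\emph{Proof:}
For each $i\in\mathcal E(V)$, choose $S\ni i$ and $B\subseteq V$ with $|S|\le m$ and $c(S,B)\ne0$. By (F1), $|c(S,B)|\ge\sigma$, and $\chi_S(g(y))\chi_B(y)$ depends on at most $m2^t$ positions. Flatness gives
$$|\E[\chi_S(X)\chi_B(Y)]|\ge3\sigma/4.$$
Let $\xi=(-1)^{X_i}$. Since $\theta\le\sigma/4$,
$$\bigl|\E[(\xi-\theta)\chi_{S\setminus i}(X)\chi_B(Y)]\bigr|\ge\sigma/2 .$$
Thus $\E\bigl|\E[\xi|X_{S\setminus i},Y_V]-\theta\bigr|\ge\sigma/2$. Under Bern$(p)$ the mean of $\xi$ is $\theta$. By (F2), the conditional divergence of $X_i$ from Bern$(p)$, given $(X_{S\setminus i},Y_V)$, is at least $\sigma^2/8$. By convexity, further conditioning cannot decrease it.

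Order $[n]$ uniformly at random. With probability at least $1/m$, the index $i$ comes after all of $S\setminus i$. Apply the chain rule in this order and average:
\begin{align*}
\frac{\sigma^2}{8m}|\mathcal E(V)|&\le D(P_{X|Y_V}\|P|P_{Y_V})\\
&=J+I(X;Y_V)\le J+|V|.
\end{align*}
This is the claimed bound. \hfill$\square$

We now construct the graph. It joins two symbols through a shared position only if both are still exposed when that position is removed.

\begin{lemma}\label{Lem:graph}
If $Y$ is flat, there are a set $\mathcal C\subseteq[n]$ with $|\mathcal C|\le2KJ$ and a graph on $[n]$ of maximum degree at most $d$ with the following property. If $S\ne\emptyset$ is disjoint from $\mathcal C$, and every component of the subgraph induced on $S$ has at most $m$ vertices, then $c(S,\emptyset)=0$.
\end{lemma}
\emph{Proof:}
Start with $V_0=[k]$. Suppose that $|V_j|>J$. By Lemma~\ref{Lem:exposed}, $|\mathcal E(V_j)|\le2K|V_j|$. Each $\N_i$ has at most $2^t$ elements, so there is a position $v_j\in V_j$ for which
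$$C_j=\{i\in\mathcal E(V_j):v_j\in\N_i\}$$
has at most $2^{t+1}K$ elements. Join all pairs in $C_j$, and let $V_{j+1}=V_j\setminus\{v_j\}$. Stop at the first index $r$ with $|V_r|\le J$, and put $\mathcal C=\mathcal E(V_r)$. Then $|\mathcal C|\le2KJ$. A symbol belongs to at most $2^t$ of the sets $C_j$, so its degree is at most $d$.

Let $S$ be as in the statement. We have $S\subseteq\mathcal E(V_0)$ and $S\not\subseteq\mathcal E(V_r)$. Let $j$ be the first index with $S\not\subseteq\mathcal E(V_j)$. Every position outside $V_j$ equals $v_l$ for some $l<j$. Since $S\subseteq\mathcal E(V_l)$, all $i\in S$ with $v_l\in\N_i$ lie in $C_l$, and hence in one component of $S$.

Different components of $S$ therefore share no position outside $V_j$. Given $U_{V_j}$, their decoded values are independent, so
$$\E[\chi_S(g(U))|U_{V_j}]=\prod_{S'}\E[\chi_{S'}(g(U))|U_{V_j}],$$
where $S'$ ranges over the components. One component is not contained in $\mathcal E(V_j)$. It has at most $m$ elements, so its factor is zero by \eqref{Eq:balanced}. \hfill$\square$

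\begin{lemma}\label{Lem:key}
For every $k$, every $t$-local $g$ and every $Y$, flat or not,
$$F\le\eta J+n\theta^{1+m/2}.$$
\end{lemma}
\emph{Proof:}
We use induction on $k$. When $k=0$, the string is flat and the first case applies.

\emph{1) $Y$ is flat.} Take $\mathcal C$ and the graph from Lemma~\ref{Lem:graph}. Obtain $T'$ from $T$ by deleting every component of $T$ with more than $m$ vertices, and also every element of $\mathcal C$. Lemma~\ref{Lem:graph} applies to each nonempty subset of $T'$, so $L_{T'}=1$ by \eqref{Eq:L}. Since $\Prb[g_T(U)=0]\le\Prb[g_{T'}(U)=0]$,
$$\log L_T\le|T\setminus T'|.$$
A vertex in a deleted component belongs to a connected subset of $T$ of size $m+1$. By Lemma~\ref{Lem:mark}, \eqref{Eq:sparse}, (F3) and \eqref{Eq:params},
\begin{align*}
F&\le2\theta|\mathcal C|+n(ed)^m(2\theta)^{m+1}\\
&\le\eta J+n\theta(4ed\theta)^m\le\eta J+n\theta^{1+m/2}.
\end{align*}

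\emph{2) $Y$ is not flat.} By (F2), there is a nonempty set $B$ with $|B|\le m2^t$ and
$$|B|-H(Y_B)\ge\sigma^2/32 .$$
For each possible value $y$ of $Y_B$, condition on $Y_B=y$ and substitute these bits into $g$. The result is a $t$-local map on $k-|B|$ bits. Let $F_y$ and $J_y$ be the corresponding quantities. Averaging over $y$,
\begin{align*}
\E F_y&=F+|B|-H(Y_B),\\
\E J_y&=J+I(X;Y_B)\le J+m2^t .
\end{align*}
The induction hypothesis now gives
$$F\le\eta J+n\theta^{1+m/2}+\eta m2^t-\sigma^2/32,$$
and \eqref{Eq:params} completes the induction. \hfill$\square$

\begin{theorem}\label{Th:main}
Let $t\ge2$ and $m\ge1$ be integers, and let $\theta\le2^{-16tm}$. Every $(n,k,t,\epsilon)$-LDSC satisfies
$$k\ge n\bigl(1-\theta^{1+m/2}\bigr)-2\log\frac1{1-\epsilon}.$$
\end{theorem}
\emph{Proof:}
Combine \eqref{Eq:code} with Lemma~\ref{Lem:key}, and note that $\eta\le1$ by \eqref{Eq:params}. \hfill$\square$

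\begin{corollary}\label{Cor:rate}
For all $t\ge2$ and $0<\theta<1$,
$$R^*(t)\ge1-2^{-\log^2(1/\theta)/(32t)}.$$
\end{corollary}
\emph{Proof:}
Let $\ell=\log(1/\theta)$. If $\ell\ge16t$, apply Theorem~\ref{Th:main} with $m=\lfloor\ell/(16t)\rfloor$, for which $1+m/2\ge\ell/(32t)$. Otherwise the claim follows from $R^*(t)\ge h(p)\ge1-\theta^2$. \hfill$\square$

\subsection{Decoder with Bounded Overlap}
A decoder has \emph{overlap at most $d$} if each $\N_i$ meets at most $d$ of the other sets $\N_j$. Here $d\ge1$ is a free parameter. For example, a non-adaptive decoder in which each stored bit is read by at most $b$ symbols has overlap at most $tb$. For such decoders, the divergence term in Lemma~\ref{Lem:mark} pays for components of every size.

\begin{theorem}\label{Th:overlap}
Suppose that an $(n,k,t,\epsilon)$-LDSC has overlap at most $d$, and that $\theta\le4^{-t}/(100d)$. Then
$$k\ge n-2\log\frac1{1-\epsilon}.$$
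In particular, $k\ge n$ if $\epsilon\le1/4$.
\end{theorem}
\emph{Proof:}
Join $i$ and $j$ when $\N_i\cap\N_j\ne\emptyset$, and let $\Gamma(S)$ consist of $S$ and its neighbors. Call a nonempty connected set $S$ \emph{biased} if $c(S,\emptyset)\ne0$. Go through the biased sets in order of nondecreasing size, and select a set if it avoids $\Gamma(S)$ for each previously selected $S$. Let $\mathcal S$ be the selected family, and put
$$M=\frac14\sum_{S\in\mathcal S}2^{-|S|}4^{-t|S|}.$$

We first show that $\E\log L_T\le M$. By independence, $L_T$ is the product of $L_C$ over the components $C$ of $T$. We always have $\log L_C\le|C|$, and $L_C=1$ unless $C$ contains a biased set. In the latter case $C$ meets $\Gamma(S)$ for some $S\in\mathcal S$ with $|S|\le|C|$. By \eqref{Eq:sparse} and (F3),
\begin{align*}
\E\log L_T&\le\sum_{S\in\mathcal S}(d+1)|S|\sum_{\ell\ge|S|}\ell(ed)^{\ell-1}(2\theta)^\ell\\
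&\le\frac14\sum_{S\in\mathcal S}\sum_{\ell\ge|S|}(8ed\theta)^\ell\le M.
\end{align*}
Here we used $d+1\le ed$, $\ell^2\le4^{\ell-1}$ and $8ed\theta\le4^{-t-1}$.

Next let $\Lambda=D(P_{Y|T}\|G_T|P_T)$, and let $\mathcal S_T$ consist of the $S\in\mathcal S$ with $\Gamma(S)\cap T=\emptyset$. The sets $\N_S$, $S\in\mathcal S_T$, are disjoint from each other and from $\N_T$. Under $G_T$, the signs $\chi_S(g(\cdot))$ are therefore independent with means $c(S,\emptyset)$. Write $a_S=\E[\chi_S(X)|T]$. Data processing and the chain rule give
$$\Lambda\ge\E\sum_{S\in\mathcal S_T}D\bigl(a_S\|c(S,\emptyset)\bigr).$$
The divergence of $P_{X,T}$ from the law \eqref{Eq:mixture} is $J$. Under that law, given $T$, the same signs are independent and fair. Hence
$$J\ge\E\sum_{S\in\mathcal S_T}D(a_S\|0).$$
By (F1) and (F2), the two terms belonging to $S$ sum to at least $c(S,\emptyset)^2/4\ge4^{-t|S|}/4$. The marking rule gives
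$$\Prb[S\in\mathcal S_T]\ge(1-2\theta)^{(d+1)|S|}\ge2^{-|S|}.$$
Thus $\Lambda+J\ge M$, and Lemma~\ref{Lem:mark} yields $F\le M-\Lambda\le J$. The bound follows from \eqref{Eq:code}. The last assertion holds because $2\log(4/3)<1$. \hfill$\square$

\subsection{One-to-One Decoder}
We now allow arbitrary overlap, and bound the saving by the conditional entropy $H(U|g(U))$, which is zero for a one-to-one decoder. In this subsection $g$ is non-adaptive, and
$$D_0=n-H(g(U)),\qquad\lambda=6^{-t}.$$
Let $A\subseteq[n]$ contain each index independently with probability $\lambda$, independently of everything else.

\begin{lemma}\label{Lem:hybrid}
For every $Y$, the string $X=g(Y)$ satisfies
$$\E_A\bigl[|A|-H(X_A)\bigr]\le D_0+\Delta .$$
\end{lemma}
\emph{Proof:}
We first show that distributions with $Q'\le2Q$ satisfy
\begin{equation}\label{Eq:triangle}
D(Q'\|\mathrm{unif})\le6D(Q\|\mathrm{unif})+6D(Q'\|Q).
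\end{equation}
Let $\psi(z)=z\ln z-z+1$. For $z\ge0$ and $0\le u\le2$,
$$\psi(zu)=u\psi(z)+z\psi(u)+(z-1)(u-1).$$
On $[0,2]$ we have $\psi(z)\ge(z-1)^2/4$. So if $1/2\le z\le2$, the last term is at most $2\psi(z)+4z\psi(u)$. Otherwise it is at most $|z-1|\le4\psi(z)$. In both cases $\psi(zu)\le6\psi(z)+6z\psi(u)$. Taking $z=Q/\mathrm{unif}$ and $u=Q'/Q$, and averaging uniformly, proves \eqref{Eq:triangle}.

Take $U$ independent of $Y$, and let $Q_j$ be the law of $g(Y_1,\dots,Y_j,U_{j+1},\dots,U_k)$. Then $Q_j\le2Q_{j-1}$ and
$$D(Q_j\|Q_{j-1})\le\Delta_j:=1-H(Y_j|Y_1^{j-1}).$$
The two laws have the same joint marginal on the symbols that do not read position $j$. Let $\phi_j(S)$ be the divergence from uniform of the marginal of $Q_j$ on $S$.

Let $A_0=[n]$. Obtain $A_j$ from $A_{j-1}$ by independently deleting, with probability $5/6$, each symbol that reads position $j$. Fix $A_{j-1}=S$, and let $S^\circ$ be the symbols of $S$ that do not read $j$. The chain rule, and the fact that conditioning reduces entropy, give
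$$\E\phi_j(A_j)\le\phi_j(S^\circ)+\tfrac16\bigl(\phi_j(S)-\phi_j(S^\circ)\bigr).$$
The marginals on $S^\circ$ agree, so \eqref{Eq:triangle} applies to the conditional laws given those symbols. It yields
$$\phi_j(S)-\phi_j(S^\circ)\le6\bigl(\phi_{j-1}(S)-\phi_{j-1}(S^\circ)+\Delta_j\bigr).$$
Hence $\E\phi_j(A_j)\le\E\phi_{j-1}(A_{j-1})+\Delta_j$. Summing over $j$ gives $\E\phi_k(A_k)\le D_0+\Delta$. Finally, $A_k$ contains each symbol independently with probability at least $\lambda$, and $\phi_k$ is increasing. \hfill$\square$

\begin{theorem}\label{Th:injective}
If $\theta\le12^{-t-1}$, every $(n,k,t,\epsilon)$-LDSC with a non-adaptive decoder satisfies
$$k\ge n-H(U|g(U))-2\log\frac1{1-\epsilon}.$$
In particular, $k\ge n$ if $g$ is one-to-one and $\epsilon\le1/4$.
\end{theorem}
\emph{Proof:}
Let $\rho=\sqrt\lambda/2$. Let $W_\rho$ be the memoryless binary symmetric channel with crossover probability $(1-\rho)/2$, and let $\mathsf T_\rho$ be its averaging operator. For any pair $(Y,X')$ with $X'\in\{0,1\}^n$, put $X=g(Y)$ and
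$$\kappa=D\bigl(P_{X'|Y}\|W_\rho(\cdot|X)\,|\,P_Y\bigr).$$
We claim that
\begin{equation}\label{Eq:noise}
n-H(X')\le D_0+\Delta+4\kappa .
\end{equation}
We compare noise with erasures one coordinate at a time, as in \cite{PW}. In nats, $D(a\|0)\le a^2\le2(a-\rho b)^2+2\rho^2b^2$. Pinsker's inequality then gives, in any unit,
\begin{equation}\label{Eq:onebit}
D(a\|0)\le4D(a\|\rho b)+\lambda D(b\|0).
\end{equation}
Let $\Psi_i$ be the divergence from uniform of $(X'_1,\dots,X'_i,X_{A\setminus[i]})$, averaged over $A$. Let $a$ and $b$ be the conditional means of $(-1)^{X'_i}$ and $(-1)^{X_i}$ given $(X'_1,\dots,X'_{i-1},X_{A\setminus[i]})$. By \eqref{Eq:onebit},
$$\Psi_i-\Psi_{i-1}=\E[D(a\|0)-\lambda D(b\|0)]\le4\E D(a\|\rho b).$$
By joint convexity, $\E D(a\|\rho b)$ is at most the $i$-th term in the chain rule for $\kappa$. Thus $\Psi_n\le\Psi_0+4\kappa$, and Lemma~\ref{Lem:hybrid} proves \eqref{Eq:noise}.

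Let $L(x)=2^n\Prb[g(U)=x]$. Inner products and norms below use the uniform measure. Given a positive function $v$, choose the law of $(Y,X')$ proportional to $W_\rho(x'|g(y))v(x')$. By the variational formula for divergence and \eqref{Eq:noise},
\begin{align*}
\log\langle\mathsf T_\rho L,v\rangle&=\E\log v(X')-\Delta-\kappa\\
&\le\log\|v\|_4+\tfrac14(n-H(X'))-\Delta-\kappa\\
&\le\log\|v\|_4+D_0/4 .
\end{align*}
By duality, $\|\mathsf T_\rho L\|_{4/3}\le2^{D_0/4}$. Bonami's inequality \cite{Bonami} states that $\|\mathsf T_s w\|_2\le\|w\|_{1+s^2}$ for every real function $w$ on the cube and $0\le s\le1$. With $s^2=1/3$, it gives
$$\sum_S(\lambda/12)^{|S|}c(S,\emptyset)^2\le2^{D_0/2}.$$
By (F1), $|c(S,\emptyset)|\le2^{t|S|}c(S,\emptyset)^2$. Also $2^t\theta\le\lambda/12$, and $L\ge2^{n-k}$ on the correctly decoded strings. Therefore
\begin{align*}
(1-\epsilon)2^{n-k}&\le\sum_xP(x)L(x)\\
&=\sum_S\theta^{|S|}c(S,\emptyset)\le2^{D_0/2}.
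\end{align*}
Substituting $D_0=n-k+H(U|g(U))$ finishes the proof. \hfill$\square$

\section{Number of Queries Needed for Compression}\label{sec:queries}
We now show that the number of queries in Theorem~\ref{Th:main} has the right order, both when it scales with $n$ and when it is constant.

\subsection{Scaling Number of Queries}
\begin{lemma}\label{Lem:random}
Let $1/4\le p\le1/2$, $n\ge2$, $1\le k\le n$ and $t\ge100\ln n$. There is a non-adaptive $(n,k,t,\epsilon)$-LDSC with
$$\epsilon\le\frac3n+\sum_xP(x)\min\Bigl\{1,\frac3{2^kP(x)}\Bigr\}.$$
\end{lemma}
\emph{Proof:}
Independently for each $i$, choose $t$ positions uniformly with replacement, and a table of $2^t$ independent Bern$(p)$ entries. Let $g_i$ return the entry addressed by those positions. Fix $x$, and let $Z=|g^{-1}(x)|$. Its mean is $\mu=2^kP(x)$.

Two strings at distance $j$ address the same entry with probability $a_j=(1-j/k)^t$. Writing $p_i\in[1/4,3/4]$ for the probability of the symbol $x_i$, we have
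$$\frac{\E Z^2}{\mu}=\sum_{j=0}^k\binom kj\prod_{i=1}^n\bigl(a_j+(1-a_j)p_i\bigr).$$
The product is at most $e^{-n(1-a_j)/4}$. We split the sum into three ranges.
\begin{enumerate}
\item If $j\le k/t$, then $1-a_j\ge tj/(2k)$. These terms sum to at most $\sum_{j\ge0}(ne^{-t/8})^j\le2$.
\item If $k/t<j<k/50$, then $1-a_j\ge1/2$. These terms sum to at most $2^{kh(1/50)}e^{-n/8}\le1$.
\item If $j\ge k/50$, then $a_j\le n^{-2}$, and the product is at most $P(x)(1+3a_j)^n$. These terms sum to at most $\mu e^{3/n}$.
\end{enumerate}
Consequently,
$$\Prb[Z>0]\ge\frac{\mu^2}{\E Z^2}\ge\frac1{e^{3/n}+3/\mu}\ge1-\frac3n-\frac3\mu .$$
Let the encoder choose a preimage whenever there is one. Averaging over $x$ shows that some $g$ has the stated error probability. \hfill$\square$

\begin{corollary}\label{Cor:scaling}
Fix $0<a<1/2$ and $0<\epsilon\le1/4$, and let $\theta=n^{-a}$. For all large $n$,
$$k^*(n,\epsilon,t)=n\quad\text{if }1\le t\le\frac{a^2}{40}\log n.$$
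On the other hand, if $t\ge100\ln n$, then
$$k^*(n,\epsilon,t)\le n-(1-o(1))\,n(1-h(p)),$$
where $n(1-h(p))=\Theta(n^{1-2a})$.
\end{corollary}
\emph{Proof:}
For the first claim we may assume $t\ge2$. Take $m=\lceil2/a\rceil\le5/(2a)$. Then $16tm\le a\log n$ and $n\theta^{1+m/2}\le n^{-a}$. Theorem~\ref{Th:main} gives $n-k\le n^{-a}+2\log(4/3)<1$ for large $n$. The identity code has $k=n$.

For the second claim, $-\log P(X)$ with $X\sim P$ has mean $nh(p)$ and variance $O(n\theta^2)$. By Chebyshev's inequality and Lemma~\ref{Lem:random}, it suffices to take $k=nh(p)+O_\epsilon(\theta\sqrt n+1)$. The last term is $o(n\theta^2)$. \hfill$\square$

\begin{note}
Corollary~\ref{Cor:scaling} also gives a worst-case bound. Fix $0<a<1$, and consider a data structure that stores every subset of $[n]$ of size at most $n/2-n^{1-a}$ and answers membership queries. It is a code with vanishing error for bias $n^{-a/2}$. For large $n$, it must therefore use at least $n$ bits or more than $(a^2/160)\log n$ probes.
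\end{note}

\subsection{Constant Number of Queries}
\begin{proposition}\label{Pro:constant}
For $1/4\le p\le1/2$ and $0<\gamma\le1/2$, rate $h(p)+\gamma$ is achievable with vanishing block error probability and $O(\log(1/\gamma))$ non-adaptive queries. The implied constant is absolute.
\end{proposition}
\emph{Proof:}
We may assume $h(p)+\gamma<1$. Let $b=\lceil C\gamma^{-3}\rceil$, where $C$ is a large absolute constant. Apply Lemma~\ref{Lem:random} to blocks of length $b$, with $\lceil b(h(p)+\gamma/2)\rceil\le b$ stored bits and $\lceil100\ln b\rceil$ queries. The self-information of one symbol has variance at most one. By Chebyshev's inequality, a block fails with probability at most
$$\frac3b+\frac{16}{\gamma^2b}+3\cdot2^{-\gamma b/4}\le\beta:=\frac\gamma{1200}.$$

Encode $N=\lfloor n/b\rfloor$ blocks in this way, and store the remaining symbols directly. Add one flag per block to indicate failure. Also add three tables, each with $M=\lceil100\beta N\rceil$ words of $b$ bits. Assign to every block one independent uniformly random address in each table. When the flag is set, the decoder adds the three addressed words, modulo two, to the decoded block. This takes four more non-adaptive queries per symbol.

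The encoder can correct all failed blocks if their address incidence vectors are linearly independent over $\mathbb F_2$. With probability tending to one, at most $M/50$ blocks fail. If $j\ge2$ incidence vectors sum to zero, they occupy at most $j/2$ addresses in each table. For one table and $j\le M/50$, this has probability at most
$$\binom M{\lfloor j/2\rfloor}\Bigl(\frac j{2M}\Bigr)^j\le\Bigl(\frac{ej}{2M}\Bigr)^{j/2}.$$
The probability of a dependence is thus at most
\begin{align*}
&\sum_{2\le j\le M/50}\Bigl(\frac{eM}{50j}\Bigr)^j\Bigl(\frac{ej}{2M}\Bigr)^{3j/2}\\
&\qquad\le\sum_{2\le j\le M/50}\Bigl(\frac1{10}\sqrt{\frac jM}\Bigr)^j=O(1/M).
\end{align*}
Hence some fixed choice of addresses has vanishing error probability. The limiting rate is at most $h(p)+\gamma/2+2/b+300\beta\le h(p)+\gamma$. \hfill$\square$

\begin{corollary}\label{Cor:constant}
Fix $0<\alpha<1$. As $\theta\to0$, the least $t$ for which
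$$1-R^*(t)\ge\alpha\,(1-h(p))$$
is $\Theta(\log(1/\theta))$. The same holds if the right side is replaced by $\theta^c$, for any fixed $c>2$.
\end{corollary}
\emph{Proof:}
We have $\theta^2/2\le1-h(p)\le\theta^2$. By Corollary~\ref{Cor:rate}, a saving of $\theta^c$ requires $\max\{t,2\}\ge\log(1/\theta)/(32c)$. Taking $c=3$ covers the first claim for small $\theta$. For the upper bound in both claims, apply Proposition~\ref{Pro:constant} with $\gamma=\theta^3$. \hfill$\square$

\section{Conclusion and Future Work}\label{sec:conclusion}
We studied how much a $t$-query decoder can gain from a Bernoulli source with small bias $\theta$.
\begin{itemize}
\item Arbitrary codes:
\begin{itemize}
\item Constant locality: For $t\ge2$, the saving per symbol is at most $2^{-\log^2(1/\theta)/(32t)}$. A fixed fraction in $(0,1)$ of the possible saving takes $\Theta(\log(1/\theta))$ queries as $\theta\to0$.
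\item Scaling locality: For $\theta=n^{-a}$ with $0<a<1/2$ and fixed $0<\epsilon\le1/4$, saving one bit and obtaining almost the whole saving both take $\Theta(\log n)$ queries.
\end{itemize}
\item Restricted decoders: Below the bias thresholds of Theorems~\ref{Th:overlap} and~\ref{Th:injective}, the rate is exactly one for bounded overlap, and for non-adaptive one-to-one decoders.
\end{itemize}
We conjecture that $R^*(t)=1$ for unrestricted decoders whenever $\theta\le2^{-Ct}$, for an absolute constant $C$. Our proof stops short of this because it controls only components of size $O(\log(1/\theta)/t)$. The best constants in Corollaries~\ref{Cor:scaling} and~\ref{Cor:constant} are also not determined here.

\end{document}
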